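\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\DeclareMathOperator\diag{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{nota}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The price of darkness in long-horizon portfolio liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An investor who uses a dark pool does not know when her orders will be executed. We determine how much this can cost her in the multi asset model of Kratz and Sch\"oneborn, which has linear temporary price impact, quadratic risk costs and independent Poisson executions. The benchmark is a clairvoyant investor who knows all execution times in advance. We assume positive risk aversion and positive definite covariance and impact matrices. Let $\kappa$ bound the product of the condition numbers of these two matrices, each scaled to unit diagonal. In the long-horizon limit, the worst-case ratio of the two optimal costs is $(1+o(1))\sqrt{\log\kappa}$ as $\kappa\to\infty$, and it never exceeds $16\sqrt{1+\log\kappa}$. These bounds are uniform in the number of assets, the execution intensities and the portfolio, and a hedged pair of assets is asymptotically the worst case. For large $\kappa$, multiplying the intensities by $\sqrt{\log\kappa}$ compensates for the missing information up to a relative error $o(1)$. For a finite horizon, the upper bounds hold with an explicit additional factor, which cannot be omitted.
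\end{abstract}

\section{Introduction}

A dark pool allows an investor to trade without moving the price, but it does not show her whether there is anybody to trade with. This matters most when she holds a portfolio. If one leg of a hedged position is executed, she is exposed to market risk until the other leg follows. An investor who knew the arrival times of her counterparties would trade heavily whenever two of them arrive in quick succession. With thousands of correlated assets, she could exploit far more complicated coincidences. It is therefore not clear that her advantage stays under control in a large market.

In this paper, we measure this advantage in the model of Kratz and Sch\"oneborn~\cite{KS15}. A risk averse investor liquidates $n$ assets at an exchange with linear price impact and in a dark pool which executes the orders for each asset at the jump times of a Poisson process. Her minimal expected costs were characterized in~\cite{KS15}. We compare them with the minimal expected costs of a \emph{clairvoyant} investor, who is told all execution times at the outset, and we call the ratio the \emph{price of darkness}. For a given flow of counterparties, it bounds the value of any form of disclosure about that flow.

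We assume that the covariance matrix is positive definite and first let the time horizon tend to infinity. The answer then depends on one number $\kappa$. Without cross price impact, $\kappa$ is the condition number of the correlation matrix of the assets. In general, this number is multiplied by its analog for the impact matrix. Our main result is that the largest possible price of darkness $\Pi(\kappa)$ satisfies
\[
\Pi(\kappa)\le16\sqrt{1+\log\kappa}\qquad\text{and}\qquad
\lim_{\kappa\to\infty}\frac{\Pi(\kappa)}{\sqrt{\log\kappa}}=1 .
\]
The worst case is taken over all numbers of assets, all execution intensities and all portfolios. Asymptotically it is attained by two assets. We obtain the upper bounds in a stronger form: raising the intensities in the dark pool by a factor of order $\sqrt{\log\kappa}$, with the exchange unchanged, is almost as good as clairvoyance. For a finite horizon, the bounds acquire an explicit factor which is close to one if the horizon is long compared to the time needed for liquidation at the exchange. An example shows that they fail without such a factor.

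The proof starts from the convex dual of the clairvoyant problem. This dual asks for the distance of a vector in a Hilbert space from the span of a Poisson sample of other vectors. We bound the expected squared distance from below by a differential inequality in the intensity of the sample. The bound involves the reciprocal of a leave-one-out variance. A scaling argument shows that this variance is rarely small, and the two estimates close on each other. This gives the order $\sqrt{\log\kappa}$. For the constant, we prove that only pairs of nearly simultaneous executions contribute to leading order, and we dominate their contribution by a positive definite kernel.

Three lines of research are related to our work. The first is optimal execution with uncertain liquidity. It builds on the impact model of Almgren and Chriss~\cite{AC}. Execution at Poisson times was studied by Bayraktar and Ludkovski~\cite{BL}, and the multi asset dark pool model is due to~\cite{KS14,KS15}. Adverse selection and price manipulation are treated in~\cite{Kratz} and~\cite{KSS}. Recently, Fu, Ruf, Shi and Xu~\cite{FRSX} solved the multi asset problem with random coefficients and quadratic adverse selection costs, and proved uniqueness for the singular matrix equation of~\cite{KS15}. These papers take the information of the investor as given. Different levels of transparency of a crossing network are compared by Degryse, Van Achter and Wuyts~\cite{DVW} in an equilibrium model with one asset. We keep the order flow exogenous, so our results do not describe how other traders would react to disclosure.

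The second line compares a decision maker with a prophet~\cite{KrS}; for stochastic control, see the information relaxations of Brown, Smith and Sun~\cite{BSS}. The idea of measuring an advantage by the additional resources which offset it is taken from Bulow and Klemperer~\cite{BK} and Kalyanasundaram and Pruhs~\cite{KP}. We know of no earlier bound of either kind for portfolios in dark pools.

The third line is estimation from randomly placed observations, of which our dual problem is an instance. Bounds for expected error covariances are known for Gaussian process regression~\cite{OV} and for Kalman filters with intermittent or Poisson observations~\cite{Sin,CH}. Lower bounds which replace the observations by their mean information rate become trivial when the observations are exact, as they are here. Derezi\'nski, Liang, Liao and Mahoney~\cite{DLLM} approximate expected random projections by resolvents under concentration assumptions which are not available in our setting. We use the same rank-one update as they do. Differentiation in the sample size also underlies the approximate learning curves of Sollich and Halees~\cite{SH}. Our use of monotone failure rate averages comes from reliability theory~\cite{BEM,BP}.

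Section~\ref{SecModel} introduces the two investors, and Section~\ref{SecMain} states the main results. Section~\ref{SecProp} examines the effects of correlation, market size and the deadline. The proofs follow in Sections~\ref{SecProofs} and~\ref{SecProofsProp}. The appendix lists the standard tools we use.

\section{Model description}\label{SecModel}

\subsection{The primary exchange and the dark pool}

We recall the model of~\cite{KS15}. An investor holds a portfolio $x\in\R^n$ at time $0$. She sells at the rate $\xi(t)\in\R^n$ at the exchange and places orders $\eta(t)\in\R^n$ in the dark pool. Her position is
\[
X_i(t)=x_i-\int_0^t\xi_i(s)\,ds-\int_0^t\eta_i(s)\,d\pi_i(s),\qquad i=1,\dots,n,
\]
where $\pi_1,\dots,\pi_n$ are independent Poisson processes with intensities $\theta=(\theta_1,\dots,\theta_n)\in[0,\infty)^n$. For a horizon $T$, a strategy is admissible if $\xi$ is progressively measurable, $\eta$ is predictable, $\E\int_0^T(|\xi|^4+|\eta|^8)\,dt<\infty$ and $X(T-)=0$. Its costs are
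\begin{equation}\label{EqCost}
\int_0^T\big(\xi(t)^\top\Lambda\xi(t)+\alpha X(t)^\top\Sigma X(t)\big)\,dt .
\end{equation}
Here $\Lambda$ is the price impact matrix, $\Sigma$ is the covariance matrix of the prices and $\alpha$ is the risk aversion. We write $v_T(x;\theta)$ for the infimum of the expectation of~\eqref{EqCost} over all admissible strategies. The following assumption is in force throughout.

\begin{assumption}\label{Ass}
The matrices $\Lambda$ and $\Sigma$ are symmetric and positive definite, and $\alpha>0$.
\end{assumption}

\subsection{The clairvoyant investor}

\begin{definition}
For a fixed path of $\pi$, take the infimum of~\eqref{EqCost} over all $\xi\in L^2([0,T];\R^n)$ and all order sizes at the jump times of $\pi$, subject to $X(T-)=0$. The expectation of this infimum is the \emph{clairvoyant value} $w_T(x;\theta)$.
\end{definition}

Given the number of jumps of each $\pi_i$, the infimum is upper semicontinuous in the jump times, so it is measurable. Every liquidation strategy is feasible path by path, whatever information it uses. Hence its expected costs are at least $w_T(x;\theta)$. In particular, $w_T\le v_T$.

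\subsection{The long-horizon limit}

A strategy can be extended to a longer horizon by not trading. Thus $v_T$ and $w_T$ decrease in $T$, and we denote their limits by $v_\infty$ and $w_\infty$. Let $d_{\min}$ be the smallest eigenvalue of $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ and put
\[
\chi(T):=\Big(1+\frac1{T\sqrt{\alpha d_{\min}}}\Big)^2,\qquad\chi(\infty):=1 .
\]
The number $1/\sqrt{\alpha d_{\min}}$ is the longest time scale of optimal liquidation without a dark pool.

\begin{prop}\label{PropLimit}
\begin{enumerate}
\item[(i)] $v_\infty(x;\theta)=x^\top Cx$ for a positive definite matrix $C=(c_{ij})$ which solves
\begin{equation}\label{EqARE}
C\big(\Lambda^{-1}+\diag(\theta_i/c_{ii})\big)C=\alpha\Sigma .
\end{equation}
\item[(ii)] $v_T(x;\theta)\le\chi(T)\,v_\infty(x;\theta)$.
\item[(iii)] $v_\infty(x;\theta)\le K\,v_\infty(x;K\theta)$ for $K\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
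By~\cite[Theorems 3.6, 3.8 and 3.9]{KS15}, the value $v_T(x;\theta)=x^\top C_Tx$ is attained by a linear feedback strategy, where
\[
\frac{dC_T}{dT}=\alpha\Sigma-C_T\big(\Lambda^{-1}+\diag(\theta_i/(C_T)_{ii})\big)C_T,\qquad
C_T\ge\Big(\sqrt{\bar\theta^2/4+\alpha d_{\min}}-\bar\theta/2\Big)\Lambda
\]
and $\bar\theta=\sum_i\theta_i$. The decreasing limit of $C_T$ is therefore positive definite and is an equilibrium of the differential equation. This proves~(i).

For~(ii), let $X$ be the optimal position for a horizon $T'>T$. The position $(1-t/T)X(t)$ results from the rate $(1-t/T)\xi+X/T$ and the orders $(1-t/T)\eta$. This strategy is admissible for the horizon $T$, as $X$ has bounded fourth moments~\cite[Lemma 5.5]{KS15}. Since $\Lambda\le\Sigma/d_{\min}$, Minkowski's inequality shows that its costs are at most $\chi(T)$ times the original costs, on every path. Now let $T'\to\infty$.

For~(iii), apply the optimal strategy for $K\theta$ to the process $\pi(K\,\cdot)$ and slow it down by the factor $K$. This divides the impact costs by $K$ and multiplies the risk costs by $K$. Hence $v_{KT}(x;\theta)\le Kv_T(x;K\theta)$.
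\end{proof}

\section{Main results}\label{SecMain}

\begin{nota}
For a positive definite matrix $M$, let $\kappa(M)$ be the ratio of the largest to the smallest eigenvalue of the matrix $(M_{ij}/\sqrt{M_{ii}M_{jj}})_{i,j}$. For $\kappa\ge1$, let $\mathcal M(\kappa)$ be the class of all markets $(n,\Lambda,\Sigma,\alpha,\theta)$ which satisfy Assumption~\ref{Ass} and
\[
\kappa(\Sigma)\,\kappa(\Lambda)\le\kappa .
\]
\end{nota}

The class does not restrict the number of assets, their volatilities, their individual impact coefficients or their execution intensities. If there is no cross price impact, then $\kappa(\Lambda)=1$.

\subsection{Liquidity as a substitute for information}

Our first result says that a dark pool with moderately more order flow is almost as good as one whose flow is fully disclosed.

\begin{theorem}\label{ThmExplicit}
Let $\kappa\ge1$, $0<\delta\le1$ and $K=8\sqrt{1+\log(\kappa^2/\delta)}$. For every market in $\mathcal M(\kappa)$, every $x\in\R^n$ and every $T\in(0,\infty]$,
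\begin{equation}\label{EqMain}
v_T(x;K\theta)\le(1+\delta)\,\chi(T)\,w_T(x;\theta).
\end{equation}
\end{theorem}

For large $\kappa$, the numerical constant can be removed.

\begin{theorem}\label{ThmSharp}
For every $\delta>0$ there is a number $\kappa_0$, which depends only on $\delta$, with the following property. If $\kappa\ge\kappa_0$, then~\eqref{EqMain} holds with $K=\sqrt{\log\kappa}$ for every market in $\mathcal M(\kappa)$, every $x\in\R^n$ and every $T\in(0,\infty]$.
\end{theorem}

\subsection{The price of darkness}

We now compare the two investors in the same market. Let $\Pi(\kappa)$ be the supremum of $v_\infty(x;\theta)/w_\infty(x;\theta)$ over all markets in $\mathcal M(\kappa)$ and all $x\ne0$.

\begin{theorem}\label{ThmPrice}
We have $\Pi(\kappa)\le16\sqrt{1+\log\kappa}$ for all $\kappa\ge1$, and
\[
\lim_{\kappa\to\infty}\frac{\Pi(\kappa)}{\sqrt{\log\kappa}}=1 .
\]
Moreover, $v_T(x;\theta)\le\chi(T)\,\Pi(\kappa)\,w_T(x;\theta)$ for every market in $\mathcal M(\kappa)$, every $x$ and every $T$.
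\end{theorem}

\begin{remark}
The value of $K$ in Theorem~\ref{ThmSharp} is asymptotically optimal. If the theorem held with $K=c\sqrt{\log\kappa}$ for some $c<1$, then Proposition~\ref{PropLimit}~(iii) would contradict Theorem~\ref{ThmPrice}. We have not optimized the constants $8$ and $16$.
\end{remark}

\section{Properties of the price of darkness}\label{SecProp}

In the examples of this section, $\alpha=1$, all variances equal $1$ and all correlations equal $\rho\in(0,1)$.

\subsection{Dependence on correlation}

\begin{prop}\label{PropPair}
Let $n=2$, $\kappa=(1+\rho)/(1-\rho)$, $\Lambda=\kappa I$, $\theta=(1,1)$ and $x=(1,-1)^\top$. Put $\varsigma:=x^\top\Sigma x=2(1-\rho)$. As $\rho\to1$,
\[
v_\infty(x;\theta)=(1+o(1))\sqrt\varsigma,\qquad
w_\infty(x;\theta)\le(1+o(1))\sqrt{\varsigma/\log\kappa}.
\]
\end{prop}

This market belongs to $\mathcal M(\kappa)$ and gives the lower bound in Theorem~\ref{ThmPrice}. The clairvoyant investor waits for consecutive executions in different assets and trades an amount roughly inversely proportional to the gap between them. The logarithm appears because the reciprocal of an exponential variable just fails to be integrable.

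Kratz and Sch\"oneborn~\cite{KS15} suggest that dark pools could attract portfolio traders by executing the legs of a position together. If both assets in Proposition~\ref{PropPair} were executed at the jumps of one Poisson process of intensity $1$, then waiting for the first jump would cost $\varsigma$. In this example, joint execution thus reduces the costs by a factor of at least $(\frac12-o(1))\sqrt\kappa$. Full disclosure reduces them only by $(1+o(1))\sqrt{\log\kappa}$.

\subsection{Dependence on the number of assets}

The number of assets enters our bounds only through $\kappa$. A common market factor makes $\kappa$ grow linearly in $n$, and the price of darkness does follow this growth.

\begin{prop}\label{PropIndex}
Fix $\rho\in(0,1)$ and let $\Lambda=I$, $\theta=(1,\dots,1)$ and $x=(1,\dots,1)^\top$. There are constants $c_1,c_2>0$, depending only on $\rho$, such that for all $n\ge2$,
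\[
c_1\sqrt{\log n}\le\frac{v_\infty(x;\theta)}{w_\infty(x;\theta)}\le c_2\sqrt{\log n}.
\]
\end{prop}

\subsection{Dependence on the time horizon}

A deadline gives the clairvoyant investor a second advantage. She can open a hedge in an asset which is very expensive to trade at the exchange, because she knows that she will be able to close it in the dark pool.

\begin{prop}\label{PropDeadline}
Let $n=2$, $\kappa=(1+\rho)/(1-\rho)$ and $x=(1,0)^\top$. For every $K\ge1$ there are $T<\infty$, $\theta$ and a diagonal matrix $\Lambda$ such that
$v_T(x;K\theta)\ge\frac12\sqrt\kappa\;w_T(x;\theta)$.
\end{prop}

Hence the factor $\chi(T)$ cannot be omitted in Section~\ref{SecMain}. We do not claim that its form is optimal.

\section{Proofs of the main results}\label{SecProofs}

\subsection{The dual problem}

Fix a market in $\mathcal M(\kappa)$ and a number $K\ge1$. We absorb $\alpha$ into $\Sigma$ and let $C$ be the matrix of $v_\infty(\,\cdot\,;K\theta)$. A change of the units of the assets affects neither $\kappa(\Sigma)$ nor $\kappa(\Lambda)$, so we may assume that $c_{ii}=1$ for all $i$. Equation~\eqref{EqARE} becomes
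\[
CBC=\Sigma,\qquad\text{where}\quad B:=L+K\diag(\theta_i),\quad L:=\Lambda^{-1}.
\]

Let $Z=\{1,\dots,n\}\times\R$, and let $\nu$ be the measure on $Z$ which equals $\theta_i\,ds$ on $\{i\}\times\R$. For $f:\R\to\R^n$ and $z=(i,s)$ we write $f(z)=f_i(s)$. Under $\PP_\mu$, let $\omega\subset Z$ be a Poisson process with intensity measure $\mu\nu$. Under $\PP_\mu^W$, it is restricted to $W\subset Z$.

For a positive definite matrix $A$, let $H_A$ be the Sobolev space $H^1(\R;\R^n)$ with the norm
\[
\|f\|_A^2=\int_\R\big(f'^\top\Sigma^{-1}f'+f^\top Af\big)\,ds .
\]
Let $\phi_z\in H_A$ represent evaluation at $z$. Note that $\|f\|_B^2=\|f\|_L^2+K\int f^2d\nu$.

Put $\varrho(s):=Ce^{-BC|s|}$, a symmetric matrix. For $k>0$ we use the abbreviations
\[
m=\frac1{2k},\qquad\varepsilon=\frac1{kK}.
\]
The function $h(s)=m\varrho(ks)x$ solves $-\Sigma^{-1}h''+k^2Bh=x\delta_0$. It therefore represents the functional $f\mapsto x^\top f(0)$ in $H_{k^2B}$. Since $CBC=\Sigma$, the two terms of its squared norm are equal. Using $B\ge K\diag(\theta_i)$, we obtain in $H_{k^2B}$
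\begin{equation}\label{EqKernel}
\langle\phi_{(i,s)},\phi_{(j,s')}\rangle=m\varrho_{ij}(k(s-s')),\qquad
\int\phi_z^2\,d\nu\le\varepsilon m^2,\qquad
\int f^2\,d\nu\le2\varepsilon m\|f\|^2 .
\end{equation}
In particular $\|\phi_z\|^2=m$. The case $k=1$ also gives
\begin{equation}\label{EqOnlineDual}
\max_y\big(2x^\top y(0)-\|y\|_B^2\big)=\tfrac12x^\top Cx=\tfrac12v_\infty(x;K\theta).
\end{equation}

The condition numbers enter only through the following lemma. We write $a_i:=(\Sigma^{-1})_{ii}$.

\begin{lem}\label{LemCond}
\begin{enumerate}
\item[(i)] For $z=(i,s)$ and $\delta_\pm\in(0,\infty]$ there is $f\in H_A$ with $f(z)=1$, $f_j=0$ for $j\ne i$, $f_i=0$ outside $(s-\delta_-,s+\delta_+)$, and
$\|f\|_A^2\le a_i(1/\delta_-+1/\delta_+)+2\sqrt{a_iA_{ii}}$.
\item[(ii)] $\diag(a_i)\le\kappa(\Sigma)\Sigma^{-1}$, $\diag(L_{ii})\le\kappa(\Lambda)L$ and $\diag(B_{ii})\le\kappa(\Lambda)B$.
\item[(iii)] $1\le a_iB_{ii}\le\kappa$. In particular, $\theta_ia_i\le\kappa/K$.
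\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $b=\sqrt{A_{ii}/a_i}$. Take $f_i(s\pm t)=\sinh(b(\delta_\pm-t))/\sinh(b\delta_\pm)$ for $0\le t<\delta_\pm$, or $e^{-bt}$ if $\delta_\pm=\infty$. Each side contributes $a_ib\coth(b\delta_\pm)\le a_ib+a_i/\delta_\pm$.

(ii) Let $M>0$ have diagonal part $M_0$. Then $r_1M_0\le M\le r_2M_0$ with $r_2/r_1=\kappa(M)$. Thus the diagonal part of $M^{-1}$ is at most $M_0^{-1}/r_1\le\kappa(M)M^{-1}$. The claim for $B$ follows because $B-L$ is diagonal and nonnegative.

(iii) By~\eqref{EqKernel}, the minimum of $\|f\|_B^2$ subject to $f_i(0)=1$ equals $2$. By~(i) it is at most $2\sqrt{a_iB_{ii}}$. On the other hand, (ii) gives
\[
\|f\|_B^2\ge\int\Big(\frac{a_if_i'^2}{\kappa(\Sigma)}+\frac{B_{ii}f_i^2}{\kappa(\Lambda)}\Big)ds
\ge2\sqrt{a_iB_{ii}/\kappa}\int|f_if_i'|\,ds\ge2\sqrt{a_iB_{ii}/\kappa}\;f_i(0)^2 .\qedhere
\]
\end{proof}

Fix a regularization parameter $\gamma>0$. For a finite set $\omega\subset Z$ and $h\in H_A$, define
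\begin{align}
r_\omega(h)&:=\min_{u\in\R^\omega}\Big(\Big\|h-\sum_{z\in\omega}u_z\phi_z\Big\|_A^2+\gamma\sum_{z\in\omega}u_z^2\Big)\label{EqMin}\\
&\phantom{:}=\max_{f\in H_A}\Big(2\langle h,f\rangle_A-\|f\|_A^2-\frac1\gamma\sum_{z\in\omega}f(z)^2\Big),\label{EqMax}\\
q_z(\omega)&:=r_\omega(\phi_z)+\gamma .\notag
\end{align}
Let $u=u(\omega,h)$ be the minimizer and $f_\omega:=h-\sum u_z\phi_z$. The first order condition reads $f_\omega(z)=\gamma u_z$ for $z\in\omega$. It shows that $f_\omega$ is the maximizer in~\eqref{EqMax} and that the two values agree. It also shows that the bilinear form of $r_\omega$ is $r_\omega(h,y)=\langle f_\omega,y\rangle$, and hence
\begin{equation}\label{EqExplained}
\langle h,y\rangle-r_\omega(h,y)=\sum_{z\in\omega}u_zy(z),\qquad
\|h-f_\omega\|^2\le\|h\|^2-r_\omega(h).
\end{equation}
For $z\notin\omega$, we have $r_{\omega\cup z}(h)=\min_t(r_\omega(h-t\phi_z)+\gamma t^2)$. This yields the rank-one update
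\begin{equation}\label{EqUpdate}
u_z(\omega\cup z,h)=\frac{f_\omega(z)}{q_z(\omega)},\qquad
r_\omega(h)-r_{\omega\cup z}(h)=\frac{f_\omega(z)^2}{q_z(\omega)} .
\end{equation}
The $\phi_z$ are linearly independent, so \eqref{EqMin}, \eqref{EqExplained} and~\eqref{EqUpdate} also apply with $\gamma=0$.

For a locally finite set $\omega$, we define $r_\omega(h)$ as the infimum over its finite subsets. Then $r_\omega(h)$ decreases in $\omega$. By~\eqref{EqMax}, it also decreases in $A$ if the functional represented by $h$ is kept fixed.

\begin{lem}\label{LemDual}
Let $h\in H_L$ represent $f\mapsto x^\top f(0)$. Then for all $T\in(0,\infty]$,
\[
2\,\E_1[r_\omega(h)]\le\big(1+8\gamma\kappa^2/K\big)\,w_T(x;\theta).
\]
\end{lem}

\begin{proof}
We may assume that $T<\infty$. We restrict $\omega$ to times in $(-T,T)$, which only increases $r_\omega(h)$. Let $r^0$, $q^0$, $u$ and $f=f_\omega$ be the above objects for $\gamma=0$. Then $f$ vanishes on $\omega$, and $x^\top f(0)=\|f\|_L^2=r^0_\omega(h)$.

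Regard the points of $\omega$ at positive times as execution times, and let $X$ be a feasible position for this path. The product $X^\top f$ has no jumps. Hence
\[
4x^\top f(0)=4\int_0^T(f^\top\xi-f'^\top X)\,ds
\le\int_0^T(\xi^\top\Lambda\xi+X^\top\Sigma X)\,ds+4\int_0^\infty(f^\top Lf+f'^\top\Sigma^{-1}f')\,ds .
\]
The same inequality holds for the reflected negative half-line. We add the two inequalities, minimize over the strategies and take expectations. This gives $2\E[r^0_\omega(h)]\le w_T(x;\theta)$.

It remains to compare $r$ with $r^0$. We have $r_\omega(h)\le r_\omega^0(h)+\gamma\sum u_z^2$. The Mecke formula and~\eqref{EqUpdate} give
\[
\E\sum_{z\in\omega}u_z^2\le\sum_i\theta_i\,\E\int_\R\Big(\frac{f_i(s)}{q^0_{(i,s)}(\omega)}\Big)^2ds .
\]
Let $\delta_\pm(s)$ be the distances from $s$ to the neighboring points of $\omega$ in asset $i$. The function from Lemma~\ref{LemCond}~(i) is orthogonal to $\phi_z$ for all $z\in\omega$, and its inner product with $\phi_{(i,s)}$ is $1$. Therefore
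\[
1/q^0_{(i,s)}\le a_i\big(1/\delta_-(s)+1/\delta_+(s)\big)+2\sqrt{a_iL_{ii}} .
\]
By Hardy's inequality~\eqref{EqHardy}, the last integral is at most $8a_i\int(a_if_i'^2+L_{ii}f_i^2)\,ds$. Lemma~\ref{LemCond}~(ii) and~(iii) now yield $\E\sum u_z^2\le8\kappa^2K^{-1}\E[r_\omega^0(h)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmExplicit}}

In view of~\eqref{EqOnlineDual} and Lemma~\ref{LemDual}, we need a lower bound for $\E_1[r_\omega(h)]$. Fix $A$ and a set $W$ with $\nu(W)<\infty$. Put
\[
N_\mu(h,y):=\E_\mu^W\big[\langle h,y\rangle-r_\omega(h,y)\big],\qquad
D_\mu(h):=\mu\frac{\partial}{\partial\mu}N_\mu(h,h).
\]
The Mecke and Margulis--Russo formulas, together with~\eqref{EqExplained} and~\eqref{EqUpdate}, give
\begin{align}
N_\mu(h,y)&=\E_\mu^W\sum_{z\in\omega}u_zy(z)
=\mu\int_Wy(z)\,\E_\mu^W\Big[\frac{f_\omega(z)}{q_z(\omega)}\Big]\nu(dz),\label{EqN}\\
D_\mu(h)&=\E_\mu^W\sum_{z\in\omega}u_z^2\,q_z(\omega\setminus z)
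=\mu\int_W\E_\mu^W\Big[\frac{f_\omega(z)^2}{q_z(\omega)}\Big]\nu(dz).\label{EqD}
\end{align}
So a large value of $N_\mu$ forces $N_\mu$ to grow quickly in $\mu$. But $N_\mu(h,h)\le\|h\|^2$ for all $\mu$. The next proposition turns this observation into a bound at $\mu=1$.

\begin{prop}\label{PropODE}
Let $y\in H_A$, and let $\Phi\ge0$ be measurable. Suppose that $N_\mu(h,y)^2\le\mu^2\Phi(\mu)D_\mu(h)$ for all $h\in H_A$ and $\mu\ge1$. Then for all $h\in H_A$,
\[
\E_1^W[r_\omega(h)]\ge2\langle h,y\rangle-\|y\|^2-4\int_1^\infty\Phi(\mu)\mu^{-3}\,d\mu .
\]
\end{prop}

\begin{proof}
Let $h_\mu=h-(1-\mu^{-2})y$. Then
\[
\mu\frac d{d\mu}N_\mu(h_\mu,h_\mu)=D_\mu(h_\mu)-4\mu^{-2}N_\mu(h_\mu,y)
\ge D_\mu(h_\mu)-4\mu^{-1}\sqrt{\Phi(\mu)D_\mu(h_\mu)}\ge-4\mu^{-2}\Phi(\mu).
\]
Moreover, $N_\mu(h_\mu,h_\mu)\le\|h_\mu\|^2\to\|h-y\|^2$ as $\mu\to\infty$. Integration gives
\[
\|h\|^2-\E_1^W[r_\omega(h)]=N_1(h,h)\le\|h-y\|^2+4\int_1^\infty\Phi(\mu)\mu^{-3}\,d\mu .\qedhere
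\]
\end{proof}

To apply the proposition, we have to control $1/q_z$. The law of $q_{(i,s)}(\omega)$ under $\PP_\mu$ does not depend on $s$. For $\lambda\ge1$, let $\omega/\lambda:=\{(i,s/\lambda):(i,s)\in\omega\}$. This map takes $\PP_\mu$ to $\PP_{\lambda\mu}$.

\begin{lem}\label{LemScaling}
Let $z=(i,0)$, $R(\omega)=r_\omega(\phi_z)$ and $\bar R=\|\phi_z\|_A^2$.
\begin{enumerate}
\item[(i)] For $\lambda\ge1$, we have $R(\omega/\lambda)\ge R(\omega)/\lambda$ and $q_z(\omega/\lambda)\ge q_z(\omega)/\lambda$.
\item[(ii)] For all $\mu,t>0$,
\[
\E_\mu\Big[\frac{\bar R}{R+t}\Big]\le1+2\Big(\frac{\bar R}{\E_\mu[R]}-1\Big)\log\Big(1+\frac{\bar R}t\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) It suffices to consider finite $\omega$. In~\eqref{EqMax}, replace $\omega$ by $\omega/\lambda$ and $f$ by $\lambda^{-1}f(\lambda\,\cdot)$. The linear term and the term with $f'$ are multiplied by $\lambda^{-1}$. The two other negative terms are multiplied by $\lambda^{-3}$ and $\lambda^{-2}$.

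(ii) Let $S(s)=\PP_\mu[R>s\bar R]$. By~(i) and Lemma~\ref{LemSuper},
\[
S(\lambda s)\le\PP_{\lambda\mu}[R>s\bar R]\le S(s)^\lambda\qquad(\lambda\ge1).
\]
Thus $S(s)^{1/s}$ is nonincreasing. We may assume that $\E_\mu[R]>0$. As $R\le\bar R$, there is $b\ge0$ with
\[
\int_0^1e^{-bs}\,ds=\int_0^1S(s)\,ds=\E_\mu[R]/\bar R .
\]
The inequality $b/(1-e^{-b})\ge1+b/2$ shows that $b\le2(\bar R/\E_\mu[R]-1)$. On $(0,1)$, the function $S(s)-e^{-bs}$ is first nonnegative and then nonpositive, and its integral is zero. Its integral against a decreasing weight is therefore nonnegative. With $t'=t/\bar R$, we obtain
\[
\E_\mu\Big[\frac{\bar R}{R+t}\Big]=\frac1{1+t'}+\int_0^1\frac{1-S(s)}{(s+t')^2}\,ds
\le1+\int_0^1\frac{1-e^{-bs}}{(s+t')^2}\,ds\le1+b\log(1+1/t').\qedhere
\]
\end{proof}

Let $g(A):=\max_i\E_1[1/q_{(i,0)}(\omega)]$, computed in $H_A$. This number is at most $1/\gamma$ and increases in $A$. By Lemma~\ref{LemScaling}~(i), and by the Cauchy--Schwarz inequality in~\eqref{EqN} and~\eqref{EqD}, we have for $\mu\ge1$
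\begin{equation}\label{EqCrude}
\E_\mu^W[1/q_z(\omega)]\le\mu g(A),\qquad
N_\mu(h,y)^2\le\mu^2g(A)D_\mu(h)\int y^2d\nu .
\end{equation}
We apply Proposition~\ref{PropODE} with $\mu\nu$ in place of $\nu$ and let $W$ increase to $Z$. This gives the following bound.

\begin{cor}\label{CorODE}
For $h,y\in H_A$ and $\mu\ge1$,
\[
\E_\mu[r_\omega(h)]\ge2\langle h,y\rangle-\|y\|^2-2\mu^2g(A)\int y^2d\nu .
\]
\end{cor}

The corollary bounds $\E_1[R]$ in terms of $g(A)$, and Lemma~\ref{LemScaling} bounds $g(A)$ in terms of $\E_1[R]$. If $A$ is large enough, the two bounds close.

\begin{prop}\label{PropBoot}
Let $k\ge1$. In $H_{k^2B}$ we have, for all $z$ and all $t>0$,
\begin{equation}\label{EqBoot}
\E_1\Big[\frac m{r_\omega(\phi_z)+t}\Big]\le1+4\varepsilon m\,g(k^2B)\log\Big(1+\frac mt\Big).
\end{equation}
If $kK\ge8\log(1+1/(2\gamma))$, then $g(L)\le g(B)\le g(k^2B)\le4k$.
\end{prop}

\begin{proof}
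Write $g=g(k^2B)$. We apply Corollary~\ref{CorODE} with $h=\phi_z$ and $y=c\phi_z$ and use~\eqref{EqKernel}:
\[
\E_1[r_\omega(\phi_z)]\ge m\max_c\big(2c-c^2(1+2\varepsilon mg)\big)=\frac m{1+2\varepsilon mg}.
\]
Lemma~\ref{LemScaling}~(ii) now gives~\eqref{EqBoot}. Take $t=\gamma$ and note that $m\le1/2$. Under the condition on $kK$, we obtain $mg\le1+mg/2$. As $g$ is finite, $g\le2/m=4k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmExplicit}]
Let $\gamma=\delta/\kappa^2$ and $k=K/8\ge1$. Then
\[
kK=8\big(1+\log(1/\gamma)\big)\ge8\log\big(1+1/(2\gamma)\big),
\]
so $2g(L)\le K$ by Proposition~\ref{PropBoot}. For $h$ as in Lemma~\ref{LemDual}, Corollary~\ref{CorODE} and~\eqref{EqOnlineDual} yield
\[
\E_1[r_\omega(h)]\ge\max_y\Big(2x^\top y(0)-\|y\|_L^2-K\int y^2d\nu\Big)=\tfrac12v_\infty(x;K\theta).
\]
Since $8\gamma\kappa^2/K\le\delta$, Lemma~\ref{LemDual} gives $v_\infty(x;K\theta)\le(1+\delta)w_T(x;\theta)$. Proposition~\ref{PropLimit}~(ii) completes the proof.
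\end{proof}

\subsection{Proof of Theorem~\ref{ThmSharp}}

Let $\ell=\log\kappa$ be large, and choose
\[
K=\sqrt\ell,\quad\gamma=\kappa^{-3},\quad k=\ell^8/K,\quad\tau=1/\ell,\quad t_0=m(\tau-\tau^2).
\]
As before $m=1/(2k)$, and $\varepsilon=1/(kK)=\ell^{-8}$. In this subsection, the constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $\ell$ alone which tends to zero. Objects with a star refer to $H_{k^2B}$, and the others refer to $H_L$.

We record three consequences of the previous subsection:
\begin{equation}\label{EqThree}
g(L)\le96K,\qquad
\E_1\Big[\frac1{q_z\vee t_0}\Big]=O(\log\ell),\qquad
\E_\mu\big[\|h\|_*^2-r^*_\omega(h)\big]\le8\mu^2\varepsilon\|h\|_*^2\quad(\mu\ge1).
\end{equation}
Indeed, Proposition~\ref{PropBoot} with $24K$ in place of $k$ gives $g(L)\le g(B)\le96K$. Inequality~\eqref{EqBoot} in $H_B$ then gives the second bound. The third follows from Corollary~\ref{CorODE} with $y=h$, from $g(k^2B)\le2/m$ and from~\eqref{EqKernel}.

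We first define what it means for two executions to be close. Let
\[
s_{ij}:=\sup\{s\ge0:\varrho_{ij}(s)^2\ge1-\tau\},\qquad\sigma_{ij}:=\frac{2s_{ij}}{\tau-\tau^2},
\]
with $\sup\emptyset=0$. If $s_{ij}>0$, let $\zeta_{ij}$ be the sign of $\varrho_{ij}(s_{ij})$. These quantities are symmetric in $i$ and $j$, and $\zeta_{ii}=1$. For $z=(i,s)$ and $z'=(j,s')$, put
\[
d(z,z'):=|s-s'|/\sigma_{ij},\qquad d_z(\omega):=\inf_{z'\in\omega}d(z,z'),
\]
where $d(z,z')=\infty$ if $\sigma_{ij}=0$.

\begin{lem}\label{LemCorr}
\begin{enumerate}
\item[(i)] $\sum_j\theta_j\int_0^\infty3|\varrho_{ij}(s)|^3\,ds\le1/K$ for every $i$.
\item[(ii)] If $\sigma_{ij}>0$, then $\zeta_{ij}\varrho_{ij}(s)\ge e^{-|s|/\sigma_{ij}}-o(1)$, uniformly in $s$.
\item[(iii)] $\sum_j\theta_j\sigma_{ij}=O(1/K)$ and $\sigma_{ii}=O(\kappa(\Lambda)a_i)$ for every $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Omega=C^{1/2}BC^{1/2}$ and $b_i=C^{1/2}e_i$, where $e_i$ is the $i$th unit vector. Then $|b_i|=1$, $\varrho_{ij}(s)=b_j^\top e^{-\Omega|s|}b_i$ and $\Omega\ge K\sum_j\theta_jb_jb_j^\top$.

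(i) For $s\ge0$, let $F(s)=|e^{-\Omega s}b_i|$. Then $|\varrho_{ij}|\le F$ and $-FF'\ge K\sum_j\theta_j\varrho_{ij}^2$. Hence $3K\sum_j\theta_j|\varrho_{ij}|^3\le-(F^3)'$, and we integrate.

(ii) We have $\zeta_{ij}b_j^\top e^{-\Omega s_{ij}}b_i=\sqrt{1-\tau}$. This implies $|\zeta_{ij}b_j-e^{-\Omega s_{ij}}b_i|^2\le2\tau$ and $b_i^\top e^{-2\Omega s_{ij}}b_i\ge1-\tau$. For $s\ge0$, Jensen's inequality for the spectral measure of $b_i$ gives
\[
\zeta_{ij}\varrho_{ij}(s)\ge b_i^\top e^{-\Omega(s+s_{ij})}b_i-\sqrt{2\tau}
\ge b_i^\top e^{-\Omega(s+2s_{ij})}b_i-\sqrt{2\tau}
\ge(1-\tau)^{1+s/(2s_{ij})}-\sqrt{2\tau}.
\]
It remains to note that $(1-\tau)^{1+t/(\tau-\tau^2)}\to e^{-t}$ as $\tau\to0$, uniformly in $t\ge0$.

(iii) By~(ii), $\sigma_{ij}\le(1+o(1))\int_0^\infty3|\varrho_{ij}|^3ds$, so the first claim follows from~(i). Similarly, since $\varrho_{ii}>0$,
\[
\sigma_{ii}\le(1+o(1))\int_0^\infty\varrho_{ii}\,ds=(1+o(1))(B^{-1})_{ii}.
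\]
By Lemma~\ref{LemCond}, $(B^{-1})_{ii}\le\kappa(\Lambda)/B_{ii}\le\kappa(\Lambda)a_i$.
\end{proof}

The next lemma shows that the leading part of $\E[1/q_z]$ is explained by a single execution close to $z$.

\begin{lem}\label{LemExcess}
For all $z$, $W$ and $\mu\ge1$, we have $\E_\mu^W\big[(1/q_z(\omega)-1/d_z(\omega))^+\big]=o(1)\,\mu K$.
\end{lem}

\begin{proof}
We may assume that $z=(i,0)$. Let $\omega^t=\{z'\in\omega:d(z,z')>t\}$ and $p(t)=\PP_1[q_z(\omega^t)\le t]$.

\emph{Step 1: $p(t_0)=o(1)\,t_0/K$.}
Let $W'$ be a bounded subset of $\{z':d(z,z')>t_0\}$. We work in $H_{k^2B}$ under $\PP^{W'}_\lambda$, with $h=\phi_z^*$. By~\eqref{EqThree},
\[
\int_1^2D^*_\lambda(h)\,\frac{d\lambda}\lambda\le N_2^*(h,h)\le32\varepsilon m .
\]
We can thus fix $\lambda\in[1,2]$ with $D_\lambda^*(h)=O(\varepsilon m)$. Lemma~\ref{LemScaling}~(ii) and~\eqref{EqThree} give $\E[m/q^*_{z'}]\le1+O(\varepsilon\ell)$ for every $z'$; restricting $\omega$ to $W'$ only lowers this expectation. Also, $q^*_{z'}/m\le1+\gamma/m\le1+\varepsilon$. Therefore
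\begin{equation}\label{EqNearOne}
\E\Big[\frac{(m-q^*_{z'})^2}{mq^*_{z'}}\Big]=\E\Big[\frac m{q^*_{z'}}-2+\frac{q^*_{z'}}m\Big]=O(\varepsilon\ell).
\end{equation}

Put $c(z')=h(z')/m$. By~\eqref{EqKernel}, $\int c^2d\nu\le\varepsilon$. Since $kt_0\sigma_{ij}=s_{ij}$, we have $c^2\le1-\tau$ almost everywhere on $W'$. We compare
\[
Q:=1-\frac{r_\omega^*(h)}m=\sum_{z'\in\omega}u^*_{z'}c(z')\qquad\text{with}\qquad S:=\sum_{z'\in\omega}c(z')^2 .
\]
By the Mecke formula and~\eqref{EqUpdate},
\[
\E|Q-S|\le\lambda\int_{W'}|c(z')|\,
\E\bigg|\frac{f^*_\omega(z')}{q^*_{z'}}\cdot\frac{m-q^*_{z'}}m-\frac{(h-f^*_\omega)(z')}m\bigg|\,\nu(dz').
\]
We apply the Cauchy--Schwarz inequality to each of the two terms. By~\eqref{EqD} and~\eqref{EqNearOne}, the first contributes at most
\[
\big(D_\lambda^*(h)/m\big)^{1/2}\,O(\varepsilon^2\ell)^{1/2}=O(\varepsilon^{3/2}\ell^{1/2}).
\]
By~\eqref{EqKernel}, \eqref{EqExplained} and~\eqref{EqThree}, $\E\int(h-f^*_\omega)^2d\nu=O(\varepsilon^2m^2)$. So the second contributes $O(\varepsilon^{3/2})$.

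If $S>1-\tau+\tau^2/2$, then the sum over ordered pairs of distinct points satisfies
\[
\sum_{z'\ne z''}c(z')^2c(z'')^2\ge S\big(S-(1-\tau)\big)\ge\tau^2/4 .
\]
The expectation of this sum is at most $4\varepsilon^2$. Markov's inequality now gives
\[
\PP_\lambda^{W'}[Q>1-\tau+\tau^2]=O\big(\varepsilon^{3/2}\ell^{1/2}\tau^{-2}\big)=O(\varepsilon\ell^{-3/2}).
\]
The event is increasing in $\omega$, so the same bound holds under $\PP_1^{W'}$. If $q_z(\omega^{t_0})\le t_0$, then $r^*_{\omega^{t_0}}(h)<t_0$, and the event occurs for all sufficiently large $W'$. Hence $p(t_0)=O(\varepsilon\ell^{-3/2})$. This proves the claim, as $t_0/K=\varepsilon(\tau-\tau^2)/2$.

\emph{Step 2: all scales.}
For $\lambda\ge1$ we have $(\omega/\lambda)^t=\omega^{\lambda t}/\lambda$. Lemma~\ref{LemScaling}~(i) and Lemma~\ref{LemSuper} therefore give
\begin{equation}\label{EqP}
1-p(\lambda t)\le\PP_\lambda[q_z(\omega^t)>t]\le(1-p(t))^\lambda .
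\end{equation}
For $t\le t_0$, it follows that $p(t)\le-(t/t_0)\log(1-p(t_0))=o(1)\,t/K$. Moreover, $p(t)=0$ for $t<\gamma$, and $p(t)\le\PP_1[q_z(\omega)\le t]$ for all $t$. The first inequality in~\eqref{EqP} also shows that $\PP_\mu^W[q_z\le t<d_z]\le p(\mu t)$. Thus
\begin{align*}
\E_\mu^W\big[(1/q_z-1/d_z)^+\big]&=\int_0^\infty\PP_\mu^W[q_z\le t<d_z]\,\frac{dt}{t^2}
\le\mu\int_0^\infty p(t)\,\frac{dt}{t^2}\\
&\le\mu\Big(\frac{o(1)}K\log\frac{t_0}\gamma+\E_1\Big[\frac1{q_z\vee t_0}\Big]\Big).
\end{align*}
This is $o(1)\mu K$, by~\eqref{EqThree} and because $\log(t_0/\gamma)\le3\ell=3K^2$.
\end{proof}

The trades at two close executions nearly offset each other. We use this to improve on the Cauchy--Schwarz bound~\eqref{EqCrude}.

\begin{lem}\label{LemPairs}
Let $1\le\mu\le\ell$, $\nu(W)<\infty$, $h,y\in H_L$ and $Y=\int y^2d\nu$. Then
\[
N_\mu(h,y)^2\le\mu^2\Big(\frac K2Y+o(1)\|y\|_B^2\Big)D_\mu(h).
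\]
\end{lem}

\begin{proof}
We work under $\PP_\mu^W$. For $z\in\omega$, we abbreviate $q_z=q_z(\omega\setminus z)$ and $d_z=d_z(\omega\setminus z)$. Recall that $KY\le\|y\|_B^2$. By Lemma~\ref{LemCorr}~(iii),
\begin{equation}\label{EqBall}
\nu\{z':d(z,z')\le t\}=O(t/K),\qquad\text{and so}\qquad\mu\nu\{z':d(z,z')\le t_0\}=o(1).
\end{equation}

\emph{Step 1: matched pairs.}
Let $z=(i,s)$ and $z'=(j,s')$ be distinct points of $\omega$, and let $\omega'=\omega\setminus\{z,z'\}$. Let $\Gamma$ be the $2\times2$ Gram matrix of $\phi_z,\phi_{z'}$ for the form $r_{\omega'}$, plus $\gamma I$. We call the pair \emph{regular} if $d_z(\omega')>t_0$, $d_{z'}(\omega')>t_0$ and
\begin{equation}\label{EqRegular}
\Gamma\ge\frac m2\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad\text{where}\quad c=\varrho_{ij}(k(s-s')).
\end{equation}
For fixed $z,z'$ and a Poisson set $\omega'$, regularity fails with probability $o(1)$. For the first two conditions, this is~\eqref{EqBall}. For~\eqref{EqRegular}, consider the nonnegative form $\|\cdot\|_*^2-r^*_{\omega'}$ on the span of $\phi_z^*$ and $\phi_{z'}^*$. By~\eqref{EqThree}, its expected trace is at most $16\mu^2\varepsilon=o(1)$. If the trace is at most $1/2$, then~\eqref{EqRegular} follows from~\eqref{EqKernel} and monotonicity in $A$.

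We call the pair \emph{matched} if it is regular, $d(z,z')\le t_0$ and $q_z\wedge q_{z'}\le t_0$. Each point has at most one partner, and $d_z=d_{z'}=d(z,z')$ for a matched pair. Put $\beta_z=\Gamma_{zz'}/\Gamma_{z'z'}$ and $\beta_{z'}=\Gamma_{zz'}/\Gamma_{zz}$. By~\eqref{EqUpdate} and~\eqref{EqRegular},
\begin{equation}\label{EqSchur}
q_z=\Gamma_{zz}(1-\beta_z\beta_{z'})=(1,-\beta_z)\,\Gamma\,(1,-\beta_z)^\top
\ge\frac m2\big(1-c^2+(\beta_z-c)^2\big).
\end{equation}
As $k|s-s'|/\sigma_{ij}\le kt_0\le\tau$, Lemma~\ref{LemCorr}~(ii) gives $c=\zeta_{ij}+o(1)$. Suppose, say, that $q_z\le t_0\le\tau m$. Then~\eqref{EqSchur} and $\Gamma_{zz}\ge m/2$ show that $\beta_z=c+o(1)$ and $\beta_z\beta_{z'}=1+o(1)$. Hence every matched pair satisfies
\begin{equation}\label{EqBeta}
\beta_z=\zeta_{ij}+o(1),\qquad\beta_{z'}=\zeta_{ij}+o(1),\qquad
\frac{q_{z'}}{q_z}=\frac{\beta_{z'}}{\beta_z}=1+o(1).
\end{equation}
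The number $m(1-c^2)$ is the squared distance of $\phi_z^*$ from the line spanned by $\phi_{z'}^*$. If $i\ne j$, it is at least $1/(2k\sqrt\kappa)$, by Lemma~\ref{LemCond}~(i) with $\delta_\pm=\infty$ and Lemma~\ref{LemCond}~(iii). So~\eqref{EqSchur} also gives
\begin{equation}\label{EqCap}
q_z\ge t_1:=\frac m{2\sqrt\kappa}\qquad\text{for matched pairs with }i\ne j .
\end{equation}

\emph{Step 2: cancellation.}
Let $\hat y(z)=\frac12(y(z)-\beta_zy(z'))$ if $z$ is matched with $z'$, and $\hat y(z)=y(z)$ otherwise. In~\eqref{EqMin}, minimize first over the coefficients in $\omega'$. The remaining first order condition is $\Gamma(u_z,u_{z'})^\top=(f_{\omega'}(z),f_{\omega'}(z'))^\top$. Therefore
\[
\sum_{z\in\omega}u_z\big(y(z)-\hat y(z)\big)
=\frac12\sum_{z\text{ matched}}y(z)(u_z+\beta_{z'}u_{z'})
=\frac12\sum_{z\text{ matched}}y(z)\frac{f_{\omega'}(z)}{q_z(\omega')} .
\]
We take absolute values and extend the sum to all pairs with $d(z,z')\le t_0$. By the bivariate Mecke formula, \eqref{EqBall}, \eqref{EqD} and~\eqref{EqCrude}, the expectation is at most
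\[
o(1)\,\mu\int_W|y(z)|\,\E\Big[\frac{|f_\omega(z)|}{q_z(\omega)}\Big]\nu(dz)\le o(1)\big(\mu^2KYD_\mu(h)\big)^{1/2}.
\]
Furthermore, $(\E\sum u_z\hat y(z))^2\le D_\mu(h)\,\E\sum\hat y(z)^2/q_z$ by~\eqref{EqD}. In view of~\eqref{EqN}, it suffices to prove that
\begin{equation}\label{EqGoal}
\E\sum_{z\in\omega}\frac{\hat y(z)^2}{q_z}\le\mu^2\Big(\frac K2Y+o(1)\|y\|_B^2\Big).
\end{equation}

\emph{Step 3: unmatched points.}
Let $z$ be unmatched. If $q_z\le t_0$ and $d_z\le t_0$, then $z$ and its closest point form a pair which is not regular. As $q_z\ge\gamma$, we have in all cases
\[
\frac1{q_z}\le\frac1{q_z\vee t_0}+\Big(\frac1{q_z}-\frac1{d_z}\Big)^+
+\sum_{z'\in\omega\setminus z}\frac{\mathbf 1\{d(z,z')\le t_0,\ \{z,z'\}\text{ not regular}\}}{d(z,z')\vee\gamma}.
\]
For fixed $z$, the first term has expectation $O(\mu\log\ell)$, by~\eqref{EqThree} and Lemma~\ref{LemScaling}~(i). The second has expectation $o(1)\mu K$ by Lemma~\ref{LemExcess}. The third has expectation $o(1)\mu\ell/K$, by the Mecke formula, Step~1 and~\eqref{EqBall}. So the unmatched points contribute $o(1)\mu^2KY$ to~\eqref{EqGoal}.

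\emph{Step 4: matched points.}
Write $d=d(z,z')$ and $\Delta=y(z)-\zeta_{ij}y(z')$. By~\eqref{EqBeta},
\[
\frac{\hat y(z)^2}{q_z}\le\frac{\Delta^2}{4(q_z\vee q_{z'})}+o(1)\Big(\frac{y(z)^2}{q_z}+\frac{y(z')^2}{q_{z'}}\Big).
\]
By~\eqref{EqCrude}, the error term contributes $o(1)\mu^2KY$. By~\eqref{EqCap},
\[
\frac1{q_z\vee q_{z'}}\le\frac1{d\vee t_1}+\frac{\mathbf 1\{i=j,\ d\le t_1\}}d+\Big(\frac1{q_z\vee q_{z'}}-\frac1d\Big)^+ .
\]
The last term is bounded both by $(1/q_z-1/d_z)^+$ and by $(1/q_{z'}-1/d_{z'})^+$. Since $\Delta^2\le2y(z)^2+2y(z')^2$, it contributes $o(1)\mu^2KY$ by Lemma~\ref{LemExcess}. By the Mecke formula, the other two terms contribute at most $\mu^2(I_1+I_2)/4$, where
\[
I_1=\iint_{d\le t_0}\frac{\Delta^2}{d\vee t_1}\,d\nu\,d\nu,\qquad
I_2=\iint_{i=j,\ d\le t_1}\frac{\Delta^2}d\,d\nu\,d\nu .
\]

For $I_2$, we use $\int(y_i(s+t)-y_i(s))^2ds\le t^2\int y_i'^2ds$. With Lemma~\ref{LemCorr}~(iii) and Lemma~\ref{LemCond}~(ii), we find
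\[
I_2\le t_1^2\sum_i\theta_i^2\sigma_{ii}^3\int y_i'^2\,ds=O(t_1^2\kappa)\|y\|_L^2=o(1)\|y\|_L^2 .
\]

For $I_1$, let $d\le t_0$. Then $t_1\le d\vee t_1\le1/\ell$. Lemma~\ref{LemCorr}~(ii) and the substitution $t=\lambda(d\vee t_1)$ give
\[
\int_1^{\ell/t_1}3\big(\zeta_{ij}\varrho_{ij}(\lambda(s-s'))\big)_+^3\,d\lambda
\ge\frac1{d\vee t_1}\int_{1/\ell}^\ell3\big(e^{-t}-o(1)\big)_+^3\,dt=\frac{1-o(1)}{d\vee t_1}.
\]
Fix $\lambda$ and write $G(z,z')=\varrho_{ij}(\lambda(s-s'))$. Whatever the sign of $G$, we have
\[
(\zeta_{ij}G)_+^3\,\Delta^2\le|G|^3\big(y(z)^2+y(z')^2\big)-2G^3y(z)y(z'),
\]
and the right hand side is nonnegative on all of $Z\times Z$. By~\eqref{EqKernel}, $G$ is a positive semidefinite kernel. By Schur's product theorem, so is $G^3$. Hence $\iint G^3y(z)y(z')\,d\nu\,d\nu\ge0$. Lemma~\ref{LemCorr}~(i) gives $\int3|G(z,z')|^3\nu(dz')\le2/(\lambda K)$. Since $\log(\ell/t_1)=(\frac12+o(1))\ell$ and $\ell=K^2$, we conclude that
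\[
I_1\le(1+o(1))\int_1^{\ell/t_1}\frac{4Y}{\lambda K}\,d\lambda=(2+o(1))KY .
\]
This proves~\eqref{EqGoal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSharp}]
We apply Proposition~\ref{PropODE} in $H_L$. For $\mu\le\ell$, Lemma~\ref{LemPairs} allows $\Phi(\mu)=\frac K2Y+o(1)\|y\|_B^2$. For $\mu>\ell$, we take $\Phi(\mu)=96KY$ by~\eqref{EqCrude} and~\eqref{EqThree}. Then
\[
4\int_1^\infty\Phi(\mu)\mu^{-3}\,d\mu\le KY+o(1)\|y\|_B^2,
\]
uniformly in $W$. Let $W$ increase to $Z$, and let $h$ be as in Lemma~\ref{LemDual}. By~\eqref{EqOnlineDual},
\[
\E_1[r_\omega(h)]\ge\max_y\big(2x^\top y(0)-(1+o(1))\|y\|_B^2\big)=\big(\tfrac12-o(1)\big)v_\infty(x;K\theta).
\]
As $8\gamma\kappa^2/K=o(1)$, Lemma~\ref{LemDual} and Proposition~\ref{PropLimit}~(ii) give the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmPrice}}

If~\eqref{EqMain} holds on $\mathcal M(\kappa)$ for some $K\ge1$, then $\Pi(\kappa)\le(1+\delta)K$ by Proposition~\ref{PropLimit}~(iii). Theorem~\ref{ThmExplicit} with $\delta=1/e$ gives the first bound, because $8\sqrt2\,(1+1/e)<16$. Theorem~\ref{ThmSharp} gives $\limsup\Pi(\kappa)/\sqrt{\log\kappa}\le1$. The matching lower bound is Proposition~\ref{PropPair}, whose proof below does not use the present theorem. Finally,
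\[
v_T\le\chi(T)v_\infty\le\chi(T)\Pi(\kappa)w_\infty\le\chi(T)\Pi(\kappa)w_T .\tag*{\qed}
\]

\section{Proofs of the results of Section~\ref{SecProp}}\label{SecProofsProp}

We start with two observations. First, the cutoff in the proof of Proposition~\ref{PropLimit}~(ii) works path by path. So $w_\infty$ is at most the expected costs on $[0,\infty)$ of any clairvoyant strategy, even one that never finishes trading. Second, let $\Lambda=\lambda I$ and $\theta_i=1$ for all $i$. By symmetry, all diagonal entries of $C$ equal one number $c$. Equation~\eqref{EqARE} then gives
\begin{equation}\label{EqSym}
C=\Big(\frac1\lambda+\frac1c\Big)^{-1/2}\Sigma^{1/2},\qquad\frac{c^2}\lambda+c=\big((\Sigma^{1/2})_{11}\big)^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{PropPair}]
As $\rho\to1$, we have $\lambda=\kappa\to\infty$ and $(\Sigma^{1/2})_{11}\to1/\sqrt2$. Hence $c\to1/2$ in~\eqref{EqSym}. Since $x^\top\Sigma^{1/2}x=\sqrt{2\varsigma}$, the first claim follows.

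Let $\tau_1<\tau_2<\dots$ be the jump times of $\pi_1+\pi_2$ and $\delta_k=\tau_{k+1}-\tau_k$. Fix $\beta>0$. Put $\varphi_k=\beta/(\beta+\delta_k)$ if the jumps at $\tau_k$ and $\tau_{k+1}$ belong to different assets, and $\varphi_k=0$ otherwise. The pairs $(\delta_k,\varphi_k)$ are independent and identically distributed. Let $Y_1=1$ and $Y_{k+1}=(1-\varphi_k)Y_k$.

The clairvoyant investor does not use the exchange. At time $\tau_k$, she sets the absolute size of her position in the executed asset to $Y_{k+1}$ and keeps its sign. By induction, the other position has absolute size $Y_k$ on $[\tau_k,\tau_{k+1})$. Her costs on this interval are $Y_k^2\delta_k(\varphi_k^2+\varsigma(1-\varphi_k))$. Summing over $k$ gives
\[
w_\infty(x;\theta)\le\frac\varsigma2+\frac{\E[\delta_1\varphi_1^2]+\varsigma/2}{1-\E[(1-\varphi_1)^2]} .
\]
Choose $\beta$ such that
\[
\frac\varsigma2=\beta\,\E[\varphi_1]=\beta^2\int_0^\infty\frac{e^{-2s}}{\beta+s}\,ds .
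\]
The identity $\delta_1\varphi_1^2=\beta(1-(1-\varphi_1)^2)-\beta\varphi_1$ then yields $w_\infty(x;\theta)\le\varsigma/2+\beta$. As $\varsigma\to0$, we have $\varsigma=(2+o(1))\beta^2\log(1/\beta)$, so $\beta^2=(1+o(1))\varsigma/\log(1/\varsigma)$. Finally, $\kappa=(4-\varsigma)/\varsigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropIndex}]
We have $\kappa(\Sigma)=1+n\rho/(1-\rho)$, so the upper bound follows from Theorem~\ref{ThmPrice}. As $v_\infty\ge w_\infty$, it suffices to prove the lower bound for large $n$. By~\eqref{EqSym}, $c^2+c\ge1-\rho$. Moreover, $x^\top\Sigma^{1/2}x\ge\sqrt\rho\,n^{3/2}$. Hence $v_\infty(x;\theta)\ge c_3n^{3/2}$, where $c_3>0$ depends only on $\rho$.

We construct a clairvoyant strategy which uses only the dark pool. Let $A=\sqrt{n\log n}$ and
\[
\psi(s)=\frac{1-e^{-(A-1)s}}s,\qquad
F(t)=\int_t^\infty e^{-s}\psi(s)\,ds=\int_1^Ae^{-ut}\,\frac{du}u .
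\]
With convolutions on $[0,\infty)$, put
\[
b_1(t)=\frac{A-1}{\log A}\,e^{-At},\qquad b_2=-b_1*(F'+F).
\]
The investor holds one share of asset $i$ until its first execution. Between consecutive execution times $s<s'$ of this asset, she holds $-b_1(s)\psi(s'-s)-b_2(s)$ shares. The positions $X_1,\dots,X_n$ are independent, with common mean
\[
M(t)=e^{-t}-(b_1*F)(t)-\int_0^tb_2(s)e^{-(t-s)}\,ds .
\]
As $F(0)=\log A$, we have $M'+M=-(A-1)e^{-At}$ and $M(0)=1$. Thus $M(t)=e^{-At}$.

Next, $\|b_1\|_1\le1/\log A$ and $\|b_1\|_2^2\le A/(2\log^2A)$. Since $|F'+F|\le A\wedge t^{-1}$, Young's inequality gives $\|b_2\|_2^2\le2A/\log^2A$. Also $s\psi(s)\le1$, so $\int_0^\infty s\psi(s)^2e^{-s}ds\le\log A$. It follows that
\[
\E\int_0^\infty X_1^2\,dt\le1+2\|b_1\|_2^2\log A+2\|b_2\|_2^2=O(A/\log A).
\]
Hence
\[
w_\infty(x;\theta)\le n\,\E\int_0^\infty X_1^2\,dt+\frac{\rho\,n(n-1)}{2A}=O\big(n^{3/2}/\sqrt{\log n}\big).\qedhere
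\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropDeadline}]
Let $\theta=(0,\theta_2)$, $\Lambda=\diag(1,\lambda_2)$ and $\beta=\sqrt{1-\rho^2}=(1+\rho)/\sqrt\kappa$. Choose $T$ with $\beta\coth(\beta T)<2/\sqrt\kappa$.

The clairvoyant investor follows $X_1(t)=\sinh(\beta(T-t))/\sinh(\beta T)$. Between consecutive execution times $s<s'<T$ she holds $X_2=-\rho X_1(s)$, and at all other times $X_2=0$. Her costs do not depend on $\lambda_2$. By dominated convergence, their expectation tends to
\[
\int_0^T(X_1'^2+\beta^2X_1^2)\,dt=\beta\coth(\beta T)
\]
as $\theta_2\to\infty$. We fix $\theta_2$ such that $w_T(x;\theta)\le2/\sqrt\kappa$ for all $\lambda_2$.

Now consider the optimal admissible strategy for the intensities $K\theta$. Trading only the first asset shows that $v_T(x;K\theta)\le\coth T$. With probability at least $e^{-K\theta_2T}$, there is no execution in $(t,T)$. This event is independent of $X_2(t)$, and on it $\int_t^T\xi_2^2\,ds\ge X_2(t)^2/T$. Therefore
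\[
\E[X_2(t)^2]\le Te^{K\theta_2T}\coth(T)/\lambda_2 .
\]
On every path, $X^\top\Sigma X\ge(X_1+\rho X_2)^2$ and $\int_0^T(\xi_1^2+X_1^2)\,dt\ge\coth T$. Minkowski's inequality gives
\[
\sqrt{v_T(x;K\theta)}\ge\sqrt{\coth T}-\Big(\E\int_0^TX_2^2\,dt\Big)^{1/2}.
\]
For large $\lambda_2$, the right hand side exceeds $1$.
\end{proof}

\appendix
\section*{Appendix}
\section{Poisson processes and Hardy's inequality}

Let $\omega$ be a Poisson process with finite diffuse intensity measure $\mu\nu$. The \emph{Mecke formula} states that
\[
\E\sum_{z\in\omega}F(z,\omega\setminus z)=\mu\int\E[F(z,\omega)]\,\nu(dz)
\]
for nonnegative or integrable $F$. Its bivariate version has a sum over ordered pairs of distinct points on the left and the measure $\mu^2\nu\otimes\nu$ on the right. For bounded $F$, the function $\mu\mapsto\E[F(\omega)]$ is smooth, and the \emph{Margulis--Russo formula} states that
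\[
\frac d{d\mu}\E[F(\omega)]=\int\E[F(\omega\cup z)-F(\omega)]\,\nu(dz).
\]
See~\cite[Chapters 4 and 19]{LP}.

The following lemma is the Poisson version of an inequality from reliability theory~\cite{BEM,BP}. An event is called decreasing if it is preserved under the removal of points.

\begin{lem}\label{LemSuper}
If $E$ is a decreasing event and $\lambda\ge1$, then $\PP_{\lambda\mu}[E]\le\PP_\mu[E]^\lambda$.
\end{lem}

\begin{proof}
Let $\lambda=a/b$ with integers $a\ge b$. Write $\omega$ as the union of $a$ independent Poisson processes with intensity measure $\mu\nu/b$, arranged in a cycle. If $\omega\in E$, then each of the $a$ unions of $b$ consecutive processes lies in $E$. Finner's inequality~\cite{Fin} states that $\E\prod_jF_j\le\prod_j\E[F_j^b]^{1/b}$ for nonnegative functions $F_j$ of independent variables, provided that each variable enters exactly $b$ of them. Applied to the $a$ indicators, it gives the claim. For irrational $\lambda$, approximate from below and use that $\PP_{\lambda\mu}[E]$ decreases in $\lambda$.
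\end{proof}

Finally, let $-\infty\le a<b\le\infty$, and let $f\in H^1(a,b)$ vanish at the finite endpoints. \emph{Hardy's inequality} holds in the form
\begin{equation}\label{EqHardy}
\int_a^bf(s)^2\Big(\frac1{s-a}+\frac1{b-s}\Big)^2ds\le4\int_a^bf'(s)^2\,ds .
\end{equation}
For compactly supported $f$, expand $\int\big(2f'-(\frac1{s-a}-\frac1{b-s})f\big)^2ds\ge0$ and integrate the mixed term by parts. The general case follows by approximation.

\end{document}
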